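# Rule Extraction from Polynomial Support Vector Machines: How Many Rules Are Needed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many axis-parallel rules are needed to reproduce a polynomial-kernel support vector machine on all but a small constant fraction of the $n$-dimensional feature cube. Rules may overlap, and the first applicable rule decides. For the quadratic kernel we prove matching bounds of $\exp(n^{2/3+o(1)})$ rules. For kernels of fixed degree $d$, we prove that $\exp(n^{1-1/(10d^7)+o(1)})$ rules suffice and that $\exp(n^{1-1/(\lceil\sqrt d\rceil+1)-o(1)})$ can be necessary. Thus the exponent tends to 1 at a rate polynomial in $1/d$. The lower bounds pass the $\sqrt n$ barrier of average-sensitivity arguments. They also show that polynomial classifiers of large constant degree are almost as hard as parity for bounded-depth circuits to approximate.

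**Keywords:** Rule extraction, polynomial kernels, decision lists, polynomial threshold functions, sensitivity.

## 1. INTRODUCTION

Fung, Sandilya and Rao [8] convert a linear support vector machine (SVM) into non-overlapping axis-parallel rules and prove that the uncovered volume tends to zero. Their guarantee deteriorates rapidly with the number $n$ of features, and they suggest that overlapping rules may do better. Their work raises a question about every extraction method: how many rules does an SVM require, and how does the answer depend on its kernel?

Let $X$ be $[-1,1]^n$ or $\{-1,1\}^n$, with the uniform measure. A *rule* is an axis-parallel box with a label. A *rule list* [19] is a sequence of rules whose last box is $X$, and it labels a point by the first box containing it. An SVM with kernel $(1+x'y)^d$ computes $\operatorname{sign}p(x)$ for a polynomial $p$ of degree at most $d$. Let $N_d(n,\varepsilon)$ be the least $N$ such that, for every polynomial of degree at most $d$, some list of at most $N$ rules agrees with its sign outside a set of measure $\varepsilon$.

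Fix $d\ge2$ and $0<\varepsilon\le1/10$, and put $r=\lceil\sqrt d\rceil$. For both choices of $X$ and all large $n$, we prove

$$c\,(n^2/\log n)^{1/3}\ \le\ \log N_2(n,\varepsilon)\ \le\ C\,n^{2/3}\log n, \tag{1}$$

$$c\,(n^r/\log n)^{1/(r+1)}\ \le\ \log N_d(n,\varepsilon)\ \le\ C\,n^{1-1/(10d^7)}\log n. \tag{2}$$

The lower bounds apply in particular to DNF formulas and to non-overlapping rules.

The closest earlier work is by O'Donnell and Wimmer [16], who showed that the optimal DNF approximators of the majority function have size $2^{\Theta(\sqrt n)}$. Blais and Tan [2] gave approximators of size $O(2^n/\log n)$ for arbitrary Boolean functions. The standard lower-bound method uses the small average sensitivity of small formulas [4]. It cannot pass $\sqrt n$ here, because polynomial threshold functions themselves have average sensitivity $n^{1/2+o(1)}$ [12], and at most $8d\sqrt n$ according to a recent preprint [17]. We know of no earlier lower bound with exponent above $1/2$ for this problem at any fixed degree.

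Section 2 explains why overlap is essential. Section 3 introduces random rule lists and reduces the problem to multilinear forms. Section 4 gives the extraction algorithm, and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 lists what remains open.

Our notation is as follows. A prime denotes transposition. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector, matrix or tensor. A tensor $T$ of order $k$ defines a multilinear form $T(x)=T(x^1,\dots,x^k)$ on $k$ independent uniform blocks $x^j\in\{-1,1\}^n$, with $E\,T(x)^2=\|T\|^2$. We write $\kappa=Ex_1^2\in\{1/3,1\}$ for $x$ uniform in $X$. Constants may depend on $d$ and on fixed accuracy parameters. The dimension $n$ is always large, and "with high probability" means with probability $1-o(1)$, uniformly over the forms considered.

## 2. RELEVANCE OF OVERLAPPING RULES

Without overlap, even a linear classifier needs exponentially many rules. The argument is a variant of the decision-tree inequality of O'Donnell and Servedio [15].

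Let $L=\sum_ix_i$. Suppose disjoint boxes $B_1,\dots,B_N$ of measures $\mu_j$ give the label $\operatorname{sign}L$ to 95% of $X$. Restricting one coordinate to an interval of measure $\mu$ leaves it variance at least $\kappa(1-2\log(1/\mu))$. Hence $\operatorname{Var}(L\mid B_j)\ge\kappa(n-2\log(1/\mu_j))$. Since $EL^2=\kappa n$,

$$\sum_j\mu_jE[L\mid B_j]^2\le\kappa\big(n/20+2\log(N+1)\big).$$

Let $g$ be the assigned label, with $g=0$ outside the boxes. The left side is at least $(E\,gL)^2$. The central limit theorem gives $E\,gL\ge E|L|-2\sqrt{\kappa n/20}\ge0.34\sqrt{\kappa n}$. Thus $\log(N+1)\ge n/40$.

## 3. POLYNOMIAL CLASSIFIERS AND RANDOM RULE LISTS

On the Boolean cube, a *term* $U$ is a conjunction of conditions $x_i=\pm1$. Its *width* $|U|$ is the number of conditions. A *random list* is a distribution over lists of terms that end with the empty term. Each term carries an output, which may be a vector. The *cost* is the expected width of the first satisfied term, over the list and a uniform input.

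Lists can be run in succession, and the second may depend on the output of the first. To do so, replace each term of the first list by its conjunctions with the terms of the corresponding second list, in order. The widths at most add.

The next lemma lets a list sample from a distribution that depends on the entire input. It uses the familiar exponential-clock construction; see, for example, [14].

**Lemma 3.1.** Let $\mu$ be a measure on triples $(U,v,o)$ consisting of a term, a vector and an output. Suppose $h(x)=\int1_U(x)e^{v'x}\,d\mu$ is finite for all $x$. When $h(x)>0$, put $d\mu_x=1_U(x)e^{v'x}d\mu/h(x)$. There is a random list whose output at each such $x$ is distributed as $o$ under $\mu_x$, with expected width at most $E_{\mu_x}(|U|+2\|v\|_1)$. When $h(x)=0$, the width is zero.

**Proof:** Expand

$$e^{v'x}=\prod_i\Big(e^{-|v_i|}+2\sinh|v_i|\cdot1[x_i=\operatorname{sign}v_i]\Big).$$

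This turns $\mu$ into a finite measure $\tilde\mu$ on pairs of a consistent term and an output. Given $x$ and a triple, the $i$th extra condition is present with probability at most $1-e^{-2|v_i|}\le2|v_i|$.

Give each term of positive mass an independent exponential clock whose rate is that mass. Draw its output from $\tilde\mu$ conditioned on the term. Order the terms by their clocks and append the empty term. Among the terms satisfied by $x$, each comes first with probability proportional to its mass. ∎

**Lemma 3.2.** Let $\alpha>0$. Suppose that for each fixed $\eta>0$, every form $T$ of order at most $d$ with $\|T\|\le1$ has a random list of cost $O(n^\alpha)$ whose output is within $\eta$ of $T(x)$ with probability at least $1-\eta$. Then $\log N_d(n,\varepsilon)=O(n^\alpha\log n)$.

**Proof:** First let $p$ be a polynomial on the Boolean cube with degree at most $d$ and variance at most 1. For $1\le k\le d$, color the variables at random with $k$ colors. Keep the degree-$k$ monomials that use every color, and multiply them by $k^k/k!$. The result is a multilinear form of bounded norm in the color classes, and its expectation is the degree-$k$ part of $p$. Some average of $M$ such forms therefore approximates that part within $O(M^{-1/2})$ in $L^2$. Pad the classes with dummy random variables and apply the hypothesis. This estimates $p$ to any fixed accuracy and confidence at cost $O(n^\alpha)$.

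To recover the sign we need anticoncentration. For $X=\{-1,1\}^n$, use [7, Theorem 1 and Claim 13]. For each $\delta>0$, these give a decision tree of depth $O(1)$ and a constant $t>0$ with the following property. With probability $1-\delta$ over the leaf, the restricted classifier agrees on a $1-\delta$ fraction of inputs with some $\operatorname{sign}\tilde p$, where $\deg\tilde p\le d$, $\operatorname{Var}\tilde p\le1$ and $\Pr[|\tilde p|\le t]\le\delta$. Estimate $\tilde p$ at each such leaf.

For $X=[-1,1]^n$, normalize $Ep^2=1$. The Carbery–Wright inequality [5] gives $\Pr[|p|\le t]=O(t^{1/d})$. Let $y$ consist of the first $b$ binary digits of every feature. Then $\bar p=E[p\mid y]$ has degree at most $d$ in $y$. The Poincaré inequality on each dyadic cube gives

$$E(p-\bar p)^2\le C4^{-b}\sum_iE(\partial_ip)^2\le C'4^{-b}\sum_iE\operatorname{Var}_{x_i}p\le C'd\,4^{-b}.$$

The second inequality is equivalence of norms for univariate polynomials of degree at most $d$. The third follows from the Legendre expansion. Take $b$ to be a large constant and estimate $\bar p$. A term of width $w$ in $y$ is a union of at most $2^{bw}$ boxes.

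In either case we obtain a random list with error at most $\varepsilon/2$ and cost $O(n^\alpha)$. By Markov's inequality, deleting all terms wider than a suitable $w=O(n^\alpha)$ adds error at most $\varepsilon/2$. Fix a list with error at most $\varepsilon$ and delete repeated terms. At most $n^{O(w)}$ boxes remain. ∎

## 4. RULE EXTRACTION FROM POLYNOMIAL CLASSIFIERS

We specify each basic list by a measure $\mu$, to which Lemma 3.1 is then applied.

### 4.1 Linear and Quadratic Forms

**List L.** Let $Q$ be an $R\times n$ matrix with $\|Q\|\le1$, and let $\lambda\ge1$. Take $\theta\sim N(0,\lambda^2I_R)$, the empty term, $v=Q'\theta$, and output $\theta/\lambda^2$. Under $\mu_x$ we have $\theta\sim N(\lambda^2Qx,\lambda^2I_R)$. The output therefore estimates $Qx$ with mean square error $R/\lambda^2$, at cost $O(\lambda^2\sqrt n)$.

Now consider $x'Ay$ with $\|A\|\le1$. Write $A=B+K$, where $B=\sum_j\sigma_ja_jb_j'$ is the part of the singular value decomposition with $\sigma_j>n^{-1/3}$. Then

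$$\sum_j\sigma_j\le n^{1/3},\qquad\|K\|_{\rm op}\le n^{-1/3}.$$

The next two lists output a sign $s$, which is uniform under $\mu$.

**List B.** Take independent standard Gaussians $g_j$, the empty term, and

$$v=\Big(\sum_j\sqrt{\sigma_j}\,g_ja_j,\ \ s\sum_j\sqrt{\sigma_j}\,g_jb_j\Big).$$

This is the Hubbard–Stratonovich linearization of a quadratic form.

**List K.** For each nonzero row $K_i$, put $\rho_i=\min(1,n^{1/6}\|K_i\|)$. Include $i$ in a set $S$ independently with probability $\rho_i$. For every $z\in\{-1,1\}^S$, take with weight one the term $x_S=z$ and the vector

$$v=\Big(0,\ \ s\sum_{i\in S}z_iK_i'/\rho_i\Big).$$

### 4.2 Forms of Higher Order

Set

$$\rho=n^{-1/(10d^7)},\qquad H_k=n^{1/(10k^6)},\qquad\tau_k=H_k^{-1/3}\qquad(1\le k\le d).$$

Then $\rho^{-d}\le H_k$, and $H_j\ge H_k^{64}$ whenever $j\le k/2$. A family $q=(q_1,\dots,q_R)$ of order-$k$ forms is *admissible* if $R\le H_k$ and $\sum_l\|q_l\|^2\le1$. We will estimate all its members at once.

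For a nonempty proper set $I$ of blocks, let $M_I(T)$ be $T$ viewed as a matrix, with rows indexed by the blocks in $I$. Write $\|T\|_I=\|M_I(T)\|_{\rm op}$. Call an order-$k$ form *regular* if $\|T\|_I\le H_k^{-21}$ for every such $I$. We also use the norm

$$\|T\|_{(4)}=\Big(\sum_I\operatorname{tr}\big[(M_I(T)M_I(T)')^2\big]\Big)^{1/4},$$

which for vectors is defined to be the $\ell_4$ norm.

Let $q$ be an admissible family of regular forms of order $k\ge2$. Write $H=H_k$ and $T_\theta=\sum_l\theta_lq_l$. For a sequence $z=(z^1,\dots,z^{k-1})$ of vectors, let $T[z,j]$ be the tensor obtained by substituting $z^1,\dots,z^j$ into the first $j$ blocks of $T$. Call $z$ *good* if

$$\|q_l[z,j]\|_{(4)}\le H^{-9}\quad\text{for all }l\text{ and }0\le j<k. \tag{3}$$

Choose sets $S_1,\dots,S_{k-1}$ by including each index independently with probability $\rho$. Define the *subsample* $\hat x$ by $\hat x^j_i=x^j_i1[i\in S_j]/\rho$. It is *accepted* if it is good and every $|S_j|\le2\rho n$.

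**List R.** First draw $\zeta$ uniformly from $[-H^6,H^6]^R$. Given $\zeta$, define $\mu$ as follows. Let $\theta$ range over $\Theta=[-H^6-H^5,H^6+H^5]^R$ with Lebesgue measure, and draw the sets $S_j$. For each assignment to the sampled variables that makes $\hat x$ accepted, take the term fixing that assignment. Take $v=T_\theta[\hat x,k-1]$ on the last block, output $(\theta-\zeta)/H^4$, and use the weight

$$\exp\Big(\frac{\|T_\theta\|^2}{2}-\frac{\|v\|^2}{2}-\frac{\|\theta-\zeta\|^2}{2H^4}\Big).$$

The algorithm combines List R with a decomposition into regular and low-rank parts. Decompositions of this kind are due to Kane [13] and De and Servedio [6]. Subsampling is also a known way to estimate multilinear forms; see [1] for bounded forms. Our parameters lose a constant power only when the order halves, which gives the polynomial dependence on $d$.

**ALGORITHM 4.1. ExtractList$(q)$, for an admissible family of order $k$.**

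1. If $k=1$, return List L with $\lambda=H_1^2$.
2. Split each $q_l$ as follows. Visit the sets $I$ with $1\le|I|\le k/2$ in order of nondecreasing size. At $I$, subtract from the current remainder its singular components across $I$ with singular value above $\tau_{|I|}$. This gives
$$q_l=q_l^{\rm reg}+\sum_Iq_l^I,\qquad q_l^I=\sum_s\sigma_{ls}\,a_{ls}\otimes b_{ls},$$
where $a_{ls}$ is a form on the blocks in $I$, and we suppress the dependence of the factors on $I$.
3. Estimate $q^{\rm reg}(x)$ by List R.
4. For each $I$, run ExtractList on $(\sigma_{ls}a_{ls})_{l,s}$, obtaining a vector $u$. Put $B_l=\sum_su_{ls}b_{ls}$. Run ExtractList on $(B_l/\|u\|)_l$ and multiply its output by $\|u\|$. If $u$ is zero or empty, use zero.
5. Output the sum of the estimates from steps 3 and 4.

## 5. ALGORITHM CONVERGENCE PROPERTIES

We treat the quadratic case first.

**Lemma 5.1.** Lists B and K have cost $O(n^{2/3})$. At $(x,y)$, the log-odds of output $+1$ are $2x'By$ for List B and $2x'Ky+\Delta$ for List K, where $E\Delta^2=O(n^{-2/3})$.

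**Proof:** In List B, the mass of $s$ is proportional to $\exp\big(\frac12\sum_j\sigma_j(a_j'x+s\,b_j'y)^2\big)$, which gives the log-odds. Given $x,y,s$, the variable $g_j$ has mean $\sqrt{\sigma_j}(a_j'x+s\,b_j'y)$ and variance 1. Therefore

$$E\|v\|^2\le2\sum_j\sigma_j(1+4\sigma_j)=O(n^{1/3}),$$

and $E\|v\|_1=O(n^{2/3})$.

For List K, put $t_i=x_iK_iy/\rho_i$ and $\phi_i(t)=\log(1-\rho_i+\rho_ie^t)$. The mass of $s$ is proportional to $\exp\sum_i\phi_i(st_i)$. Since $\sum_i\rho_it_i=x'Ky$,

$$\Delta=\sum_i\big(\phi_i(t_i)-\phi_i(-t_i)-2\rho_it_i\big).$$

The first derivative of $\phi_i$ is $\pi_i(t)=\rho_ie^t/(1-\rho_i+\rho_ie^t)\le\rho_ie^{|t|}$. Its third derivative is $\pi_i(1-\pi_i)(1-2\pi_i)$. The quadratic Taylor terms cancel, so the $i$th summand has absolute value at most $\rho_i|t_i|^3e^{|t_i|}$.

That summand vanishes if $\rho_i=1$. Otherwise $t_i$ is distributed as a Rademacher sum of variance $n^{-1/3}$. The $i$th summand is $x_i$ times a function of $y$, so the summands are orthogonal. Hence $E\Delta^2=O(n^{-1}\sum_i\rho_i^2)=O(n^{-2/3})$.

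Given $x,y,s$, the indices enter $S$ independently with probabilities $\pi_i(st_i)\le\rho_i\xi_i$. Here $\xi_i=e^{|t_i|}$ if $\rho_i<1$, and $\xi_i=1$ otherwise. Since $E\xi_i^2=O(1)$, we have $E|S|=O(\sum_i\rho_i)=O(n^{2/3})$. Separating the conditional mean and variance of $v$ gives

$$E\|v\|^2\le\|K\|_{\rm op}^2\sum_iE\xi_i^2+\sum_i\frac{\|K_i\|^2}{\rho_i}E\xi_i=O(n^{1/3}).$$

Thus $E\|v\|_1=O(n^{2/3})$ here too. ∎

We now turn to Algorithm 4.1.

**Lemma 5.2.** In step 2, every piece of $q_l$ has norm at most $\|q_l\|$. The piece $q_l^I$ has at most $H_{|I|}^{2/3}$ singular components, and $q_l^{\rm reg}$ is regular.

**Proof:** Each subtraction is an orthogonal decomposition, and at most $\tau_{|I|}^{-2}$ singular values exceed $\tau_{|I|}$. This proves the first two claims.

We show by induction that after $t$ subtractions, the remainder $T$ satisfies

$$\|T\|_J\le\tau_{|J|}+2t\,\tau_{|J|}^2\le2\tau_{|J|}$$

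for every visited $J$. The last inequality holds because $t\le2^k$ and $n$ is large.

Suppose we next subtract $\sum_s\sigma_sa_s\otimes b_s$ across $I$. The bound for $J=I$ is immediate. Let $J$ be an earlier set. The subtraction can be performed by an orthogonal projection acting on either side of $I$. If $J\subset I$ or $J\cap I=\emptyset$, one of these projections acts only on blocks outside $J$, so $\|T\|_J$ does not increase.

Otherwise $J_1=J\cap I$ and $J_2=J\setminus I$ are nonempty and smaller than $J$, so both have been visited. We have

$$\|a_s\otimes b_s\|_J=\|a_s\|_{J_1}\|b_s\|_{J_2},$$

and both factors are at most 1. Since $\sigma_sa_s$ is the contraction of $T$ with the unit tensor $b_s$, we have $\sigma_s\|a_s\|_{J_1}\le\|T\|_{J_1}$. Likewise $\sigma_s\|b_s\|_{J_2}\le\|T\|_{J_2}$. One of $J_1,J_2$ has size at most $|J|/2$, and therefore $\sigma_s\|a_s\otimes b_s\|_J\le2\tau_{|J|}^{64}$. There are at most $\tau_{|I|}^{-2}\le\tau_{|J|}^{-2}$ components, which completes the induction.

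Finally, $2\tau_j\le2H_k^{-64/3}\le H_k^{-21}$ for $j\le k/2$, and complementary sets give the same norm. ∎

The next three lemmas concern List R, with the notation of Section 4.2.

**Lemma 5.3.** With high probability, $(x^1,\dots,x^{k-1})$ is good and $\hat x$ is accepted.

**Proof:** Substitute a vector with entries $c_ix_i$, where $0\le c_i\le1/\rho$ are fixed, into the first block of a tensor $T$ of order at least 3. Each matrix $M_I$ of the result has the form $Y=\sum_ic_ix_iA_i$. Expanding over pairings of the signs gives

$$E\operatorname{tr}(YY')^2\le\sum_{i,j}c_i^2c_j^2\Big(\operatorname{tr}A_iA_i'A_jA_j'+\operatorname{tr}A_iA_j'A_jA_i'+|\operatorname{tr}A_iA_j'A_iA_j'|\Big).$$

The first two traces are nonnegative, and the third term is at most the second by Cauchy–Schwarz. The sum is therefore at most

$$\rho^{-4}\Big(\operatorname{tr}\big(\textstyle\sum_iA_iA_i'\big)^2+2\operatorname{tr}\big(\sum_iA_i'A_i\big)^2\Big)\le3\rho^{-4}\|T\|_{(4)}^4.$$

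If $T$ has order 2, the result is a vector whose fourth powers have expected sum at most $3\rho^{-4}\sum_j(T'T)_{jj}^2\le3\rho^{-4}\|T\|_{(4)}^4$.

Regularity gives $\sum_l\|q_l\|_{(4)}^4\le2^kH^{-42}$. Iterating, for either $z=x$ or $z=\hat x$, we obtain

$$E\sum_l\|q_l[z,j]\|_{(4)}^4=O(\rho^{-4k}H^{-42})=O(H^{-38}).$$

By Markov's inequality, (3) fails with probability $O(H^{-2})$. The size conditions follow from the Chernoff bound. ∎

For $v=T_\theta[\hat x,k-1]$, define

$$F_\theta(x)=e^{\|T_\theta\|^2/2}\,E_{S_1,\dots,S_{k-1}}\Big[1[\hat x\text{ accepted}]\,e^{v'x^k-\|v\|^2/2}\Big],$$

$$Z_\theta(x)=1[x\text{ good}]\,F_\theta(x)\,e^{-T_\theta(x)}.$$

The next lemma says that $F_\theta$ approximates $e^{T_\theta}$ multiplicatively, even though $\|T_\theta\|$ may be a power of $n$.

**Lemma 5.4.** $\sup_{\theta\in\Theta}E(Z_\theta-1)^2=o(1)$.

**Proof:** Write $T=T_\theta$. We show that $EZ_\theta^\nu=1+o(1)$ for $\nu=1,2$. Let $z_0=(x^1,\dots,x^{k-1})$, and let $z_1,\dots,z_\nu$ be subsamples of the same $x$ using independent sets. Put $T_{a,j}=T[z_a,j]$.

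Let $\Gamma_j$ be the event that every $z_a$ satisfies (3) up to index $j$. It depends only on the first $j$ blocks and their sampled sets. Since $\|\theta\|_1\le2H^7$, on $\Gamma_j$ we have

$$\|T_{a,j}\|_{(4)}\le2H^{-2}. \tag{4}$$

Let $\Gamma$ be $\Gamma_{k-1}$ together with the size conditions. By Lemma 5.3, $\Pr[\Gamma]=1-o(1)$. Define

$$Q_j=\frac12\Big\|\sum_{a=1}^\nu T_{a,j}-\nu T_{0,j}\Big\|^2-\frac12\sum_{a=1}^\nu\|T_{a,j}\|^2,$$

so that $Q_0=-\nu\|T\|^2/2$. Expand $Z_\theta^\nu$ and average over $x^k$. Using (4) and $\log\cosh u=u^2/2+O(u^4)$, we get

$$EZ_\theta^\nu=(1+o(1))\,E\big[1_\Gamma\,e^{Q_{k-1}-Q_0}\big]. \tag{5}$$

The squares $\|T_{a,j}\|^2$ with $a\ge1$ cancel in $Q_j$. What remains is a fixed linear combination of inner products $\langle T_{a,j},T_{b,j}\rangle$ with $a\ne b$ or $a=b=0$. For each such pair,

$$\langle T_{a,j},T_{b,j}\rangle-\langle T_{a,j-1},T_{b,j-1}\rangle=(z_a^j)'Mz_b^j-\operatorname{tr}M,$$

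where $M$ is the matrix of inner products between the slices of $T_{a,j-1}$ and $T_{b,j-1}$ along block $j$. On $\Gamma_{j-1}$, Hölder's inequality for Schatten norms and (4) give $\|M\|\le4H^{-4}$.

Condition on the earlier blocks and their sets. The products $z^j_{a,i}z^j_{b,i}$ are independent over $i$, lie in $[0,\rho^{-2}]$, and have mean 1. Hoeffding's inequality bounds the $L^\beta$ norm of the centered diagonal part by $C\sqrt\beta\,\rho^{-2}\|M\|$. Given also the current sets, the off-diagonal part is a homogeneous quadratic polynomial in independent signs. Hypercontractivity bounds its $L^\beta$ norm by $C\beta\rho^{-2}\|M\|$.

Since $\rho^{-2}\le H$, the variable

$$D=\sum_{j=1}^{k-1}1_{\Gamma_{j-1}}(Q_j-Q_{j-1})$$

satisfies $E|D|^\beta\le(C\beta H^{-3})^\beta$ for every integer $\beta\ge1$. Summing the exponential series gives $E|e^D-1|=O(H^{-3})$. On $\Gamma$ we have $D=Q_{k-1}-Q_0$, so (5) equals $1+o(1)$. ∎

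List R uses values of $\theta$ that depend on $x$, whereas Lemma 5.4 concerns a fixed $\theta$. The random shift $\zeta$ removes this dependence, in the spirit of self-correction [3].

**Lemma 5.5.** List R has cost $O(\rho n)$. With high probability, its output is within Euclidean distance $H^{-5/4}$ of $q(x)$.

**Proof:** Each term in $\mu$ has width at most $2k\rho n$. By (4), $\|v\|_1\le n^{3/4}\|v\|_4\le n^{3/4}\le\rho n$. This bounds the cost.

Let $\varphi_{\zeta,x}$ be the density of $N(\zeta+H^4q(x),H^4I_R)$. For good $x$, completing the square shows that the density of $\theta$ under $\mu_x$ is proportional to $1_\Theta\varphi_{\zeta,x}Z_\theta(x)$. Its total variation distance from $\varphi_{\zeta,x}$ is at most

$$\int_{\Theta^c}\varphi_{\zeta,x}\,d\theta+\int_\Theta\varphi_{\zeta,x}\,|Z_\theta(x)-1|\,d\theta. \tag{6}$$

If $x$ is not good or $h(x)=0$, then (6) equals 1 and the bound holds trivially.

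Under the Gaussian law, averaged over $x$, we have $E\|\theta-\zeta\|^2\le H^8+H^4R$. The first integral therefore has expectation $O(H^{-2})$. For the second, note that

$$E_\zeta\,\varphi_{\zeta,x}(\theta)\le(2H^6)^{-R},\qquad\operatorname{vol}\Theta=(2H^6)^R(1+1/H)^R\le e\,(2H^6)^R.$$

Its expectation is at most $e\sup_\theta E|Z_\theta-1|=o(1)$.

Under the Gaussian law, the output has mean square error $R/H^4\le H^{-3}$. Markov's inequality finishes the proof. ∎

**Theorem 5.6.** The upper bounds in (1) and (2) hold.

**Proof:** By Lemma 5.1, the conditional mean outputs of Lists B and K are $\tanh(x'By)$ and $\tanh(x'Ky+\Delta/2)$. Both forms have variance at most 1, so they lie in a fixed bounded interval with any prescribed confidence. Average a constant number of independent copies of each list and invert $\tanh$ on that interval. This estimates $x'Ay$ to any fixed accuracy and confidence at cost $O(n^{2/3})$. List L handles linear forms. Lemma 3.2 gives the upper bound in (1).

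For (2), we prove by induction on $k$ that ExtractList has cost $O(\rho n)$ and, with high probability, Euclidean error at most $1/H_k$. For $k=1$, the mean square error is at most $H_1^{-3}$ and the cost is $O(H_1^4\sqrt n)=O(n^{0.9})$.

Let $k\ge2$. Lemmas 5.2 and 5.5 cover step 3. Fix $I$ in step 4, and put $j=|I|$ and $a=(\sigma_{ls}a_{ls})_{l,s}$. This family has total squared norm at most 1 and at most $H_kH_j^{2/3}\le H_j$ members. It is therefore admissible. With high probability, $\|u-a(x)\|\le1/H_j$ and $\|u\|\le\log n$.

The pair $(u,a(x))$ is independent of the blocks outside $I$. For each $l$, the tensors $b_{ls}$ are orthonormal. Hence $\sum_l\|B_l\|^2=\|u\|^2$, and averaging over the blocks outside $I$ gives

$$E\sum_l\big(B_l(x)-q_l^I(x)\big)^2=\|u-a(x)\|^2.$$

The second recursive call thus receives an admissible family and uniform inputs. With high probability, the error for $I$ is at most $(\log n)(1/H_j+1/H_{k-j})$. The total error is at most

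$$H_k^{-5/4}+2^{k+1}(\log n)/H_{k-1}\le1/H_k.$$

There are $O(1)$ calls, so the cost is $O(\rho n)$. Apply Lemma 3.2, using families with one member. ∎

## 6. LOWER BOUNDS ON THE NUMBER OF RULES

For $x\in X$, let $x^{\oplus J}$ be $x$ with the signs of the coordinates in $J$ reversed. For $f:X\to\{-1,1\}$, define

$$\operatorname{Sen}(x)=\{i:f(x^{\oplus i})\ne f(x)\},\qquad s_f(x)=|\operatorname{Sen}(x)|.$$

We compare two estimates of the $r$th moment of $s_f$. Gopalan, Servedio, Tal and Wigderson [9] studied these moments and their relation to restrictions of full degree. The first estimate is of a known type, and its proof adapts Razborov's encoding argument [18].

**Lemma 6.1.** A Boolean list of width at most $w$, where $w\ge1$, has $Es_f^r=O(w^r)$. A list of $N$ rules on $X$ has $Es_f^r=O(\log^r(Nn))$.

**Proof:** Let $P(x)$ be the set of $i$ such that $x^{\oplus i}$ satisfies a term preceding the first term satisfied by $x$. Every other sensitive coordinate occurs in that first term, so $s_f(x)\le w+|P(x)|$.

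We encode the pairs $(x,J)$ with $J\subseteq P(x)$ and $|J|=r$. Start with $F_1=J$. While $F_a$ is nonempty, let $U_a$ be the first term satisfied by some point agreeing with $x$ outside $F_a$. Since $F_a\subseteq P(x)$, the point $x$ violates $U_a$. Thus the set $J_a$ of variables of $U_a$ in $F_a$ is nonempty. Put $F_{a+1}=F_a\setminus J_a$.

Obtain $y$ from $x$ by setting each $J_a$ as $U_a$ requires. Record $y$. Then, for each element of $J_1,J_2,\dots$ in turn, record its position in $U_a$, its value in $x$, and whether it is the last element of $J_a$.

Once $J_1,\dots,J_{a-1}$ have been restored in $y$, the first satisfied term is $U_a$. The record therefore determines $(x,J)$, and $E\binom{|P(x)|}{r}\le(4w)^r$. The first claim follows.

For the second, condition on the magnitudes $|x_i|$. Each box becomes a term in the signs, or becomes empty. Delete terms wider than $\log_2N+(r+1)\log_2(n+1)$. This changes $f$ with probability at most $(n+1)^{-r-1}$, and changes $s_f$ with probability at most $(n+1)^{-r}$. Its effect on $Es_f^r$ is at most 1. ∎

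The hard classifier has monomials so scattered that no small set of sensitive coordinates can serve many of them at once.

**Lemma 6.2.** There is a degree-$d$ polynomial $p$ such that every $f$ agreeing with $\operatorname{sign}p$ on at least 90% of $X$ satisfies

$$(Es_f^r)^{1/r}\ge c\,(n^r/\log n)^{1/(r+1)}.$$

**Proof:** Put $m=(n\log n)^{2r/(r+1)}=o(n^2)$. Form a family $\mathcal E$ by including each $d$-subset of $\{1,\dots,n\}$ independently with probability $m/\binom nd$.

For a fixed set $W$, the number of $S\in\mathcal E$ with $|S\cap W|\ge r$ is binomial, with mean at most $m\binom dr(|W|/n)^r$. A binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. A union bound shows that, with high probability, every $W$ satisfies

$$\#\{S\in\mathcal E:|S\cap W|\ge r\}\le C\big(|W|\log n+m(|W|/n)^r\big). \tag{7}$$

Write $\chi_S=\prod_{i\in S}x_i$, $Y=\sum_{S\in\mathcal E}\chi_S^2$ and $\sigma^2=m\kappa^d$. Over both $\mathcal E$ and $x$, the variable $Y$ has mean $\sigma^2$ and variance $O(m+m^2/n)$. We may therefore fix $\mathcal E$ satisfying (7) and $E_x|Y/\sigma^2-1|=o(1)$.

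Khintchine's inequality [20] states that $E|\sum_j\epsilon_jc_j|\ge\|c\|/\sqrt2$ for independent uniform signs $\epsilon_j$. Hence some choice of signs makes $p=\sum_{S\in\mathcal E}\pm\chi_S$ satisfy

$$E|p|\ge(1-o(1))\sigma/\sqrt2,\qquad Ep^2=(1+o(1))\sigma^2.$$

For any $f$ as in the statement, Cauchy–Schwarz gives

$$\sum_{S\in\mathcal E}|Ef\chi_S|\ \ge\ Efp\ \ge\ E|p|-2\sqrt{Ep^2/10}\ \ge\ \sigma/20. \tag{8}$$

Sign reversals preserve the measure, so

$$Ef\chi_S=E\Big[\chi_S(x)\,2^{-d}\sum_{J\subseteq S}(-1)^{|J|}f(x^{\oplus J})\Big].$$

The inner sum vanishes unless the Boolean function $J\mapsto f(x^{\oplus J})$ has degree $d$. Huang's theorem [11] states that a Boolean function of degree $d$ has a point with at least $\sqrt d$ sensitive coordinates, hence at least $r$. A union bound over $J$ gives

$$|Ef\chi_S|\le2^d\Pr\big[|S\cap\operatorname{Sen}(x)|\ge r\big].$$

Sum over $S$, apply (7) with $W=\operatorname{Sen}(x)$, and compare with (8). Writing $t=(Es_f^r)^{1/r}\ge Es_f$, we obtain

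$$\sqrt m\le C\big(t\log n+m(t/n)^r\big).$$

Thus $t\ge c\min(\sqrt m/\log n,\ nm^{-1/(2r)})$. Both entries of the minimum equal $(n^r/\log n)^{1/(r+1)}$. ∎

**Theorem 6.3.** The lower bounds in (1) and (2) hold. Moreover, on the Boolean cube, every AND/OR circuit of fixed depth $D\ge2$ and size $N$ that agrees with the classifier of Lemma 6.2 on 90% of inputs has

$$\log N\ge c\,(n^r/\log n)^{1/((r+1)(D-1))}.$$

**Proof:** Lemmas 6.1 and 6.2 give the lower bound in (2). The case $d=r=2$ is (1).

For circuits, apply Håstad's switching lemma [10] layer by layer. It gives $w=O(\log(Nn))$ and $\pi=\Omega(w^{2-D})$ with the following property. A random restriction leaving each variable free with probability $\pi$ turns the circuit into a DNF or CNF of width $w$, except with probability $n^{-r}$. Either is a list of width $w$. Each $r$-set of sensitive coordinates remains free with probability $\pi^r$, so Lemma 6.1 gives $\pi^rE\binom{s_f}{r}=O(w^r)$. Hence $(Es_f^r)^{1/r}=O(w^{D-1})$, and Lemma 6.2 applies. ∎

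As $d$ grows, this exponent approaches $1/(D-1)$, the exponent for parity.

## 7. CONCLUSION & FUTURE DIRECTIONS

Non-overlapping rules need exponential size already for a linear SVM. With ordered overlapping rules, the size depends on the kernel. The exponent of $n$ in the logarithm of the number of rules is exactly $2/3$ for quadratic kernels, and it is $1-d^{-\Theta(1)}$ in degree $d$.

We have not determined the exact exponent for $d\ge3$. The values $1/2$ and $2/3$ suggest $d/(d+1)$. Our upper bounds use the order of the rules, and we do not know whether unordered rules attain $2/3$ for quadratic kernels. Finally, all our results concern the uniform measure. Extending them to correlated features, as found in medical data, is a natural next step.
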